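# Selection versus Averaging in Multiple Kernel Learning: A Quadratic Gap in the Number of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well Multiple Kernel Learning (MKL) can perform when only the number $M$ of kernels is prescribed, and both the kernels and the rule for weighting them are chosen optimally. The setting is fixed design regression with Gaussian noise of known variance. We first consider rules that select one vector of kernel weights, and Bayesian MKL at a bounded temperature. On every class with $\|f\|_n\le\sqrt n$, they do no better than a fixed projection with $M$ times the data, up to a constant factor and an additive term of order $M\log(eMn)/n$. We then show that averaging at a high temperature breaks this barrier. Consider a sparse additive Sobolev class on an orthogonal design, with $d$ variables, smoothness $\alpha$ and a fixed number of active components. The best rate is $\{(1\vee d/M)/n\}^{2\alpha/(2\alpha+1)}$ for selection. For averaging it is $\{(1\vee d/M^2)/n\}^{2\alpha/(2\alpha+1)}$, up to a factor $M^{o(1)}$. These rates hold when $M\le n^{1/(2\alpha+1)}/\log^2n$, each component has at least $n^{1/(2\alpha+1)}$ basis functions, and the class spans at most $n^{1-\varepsilon}$ dimensions. The faster rate is attained by a tempered Bayesian MKL whose kernels come from a locally decodable code.

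**Keywords:** Multiple Kernel Learning, Gaussian Process, Model Averaging, Model Selection, Additive Model, Locally Decodable Code

## 1. Introduction

Multiple Kernel Learning fits a regression function with a data-dependent nonnegative combination of $M$ given kernels (Lanckriet et al., 2004; Bach et al., 2004). Its standard application is the sparse additive model, with one kernel for each variable. For that dictionary, optimal rates are known for penalized methods (Koltchinskii and Yuan, 2010; Raskutti et al., 2012).

Suzuki (2012) analyzed *Bayesian-MKL*, which gives each component a Gaussian process prior with a random scale and returns the mean of a tempered posterior. He obtained the optimal rate for well specified components without conditions on the design. His paper ends by asking what such an averaging estimator gains over model selection methods, such as BIC, in nonparametric regression.

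The usual benefit of averaging is a better leading constant in an oracle inequality (Leung and Barron, 2006; Rigollet and Tsybakov, 2011; Dalalyan and Salmon, 2012). For nested models, Peng and Yang (2022) studied when averaging removes a fixed fraction of the risk. On a particular dictionary it can also reduce variance, as bagging does (Breiman, 1996). That effect does not settle the comparison, because a selection method might recover the loss by using other kernels. We therefore let each method use its own best dictionary of size $M$.

This requires lower bounds that hold for all dictionaries. A single fixed kernel gives a linear estimator, and the limits of linear estimators and fixed Gaussian priors are well studied (Donoho and Johnstone, 1998; Giordano et al., 2022; Agapiou and Wang, 2024). Those bounds no longer apply when the weights are learned. Capacity bounds for learned kernels (Srebro and Ben-David, 2006) control overfitting, but do not say what a dictionary can approximate.

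Our contributions are as follows. All concern fixed designs and Gaussian noise.

(i) We prove lower bounds for every dictionary. Up to a term of order $M\log(eMn)/n$, selection among the combinations of $M$ kernels gains at most a factor of order $M$ in sample size over a fixed projection. The same holds for Bayesian-MKL at a bounded temperature, whatever the prior on the scales. For arbitrary averaging we prove a local analogue with $M^2$ in place of $M$.

(ii) We show that the square is attainable. A tempered Bayesian-MKL with $N^{1/2+o(1)}$ kernels competes with the best of $N$ arbitrary subspaces of dimension at most $D$. For $D\ge\sqrt N$ the remainder is $DN^{o(1)}/n$. The subspaces may be arbitrarily correlated, but the construction needs $DN^{1+o(1)}$ directions that carry no signal.

(iii) We determine the exponents for sparse additive Sobolev classes with fixed sparsity on orthogonal designs, in the range stated in the abstract. For example, with smoothness one, $n^{1/2}$ variables and $n^{1/4}$ kernels, the best selection rule has risk of order $n^{-1/2}$. Tempered Bayesian-MKL attains $n^{-2/3+o(1)}$.

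The construction in (ii) borrows its decoding principle from matching vector codes (Yekhanin, 2008; Efremenko, 2012). It uses lattice points on a sphere, an idea of Behrend (1946) that Dvir et al. (2011) applied to such codes.

## 2. Preliminary

### 2.1. Problem Settings

We identify a function with its vector of values at $n\ge2$ distinct fixed design points, and observe
$$Y=f+\xi\in\mathbb R^n .$$
We write $|\cdot|$ for the Euclidean norm and $\|f\|_n^2=|f|^2/n$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. The letter $C$ denotes an absolute constant whose value may change.

### 2.2. Dictionaries and Corresponding Smoothers

A *dictionary* consists of positive semidefinite $n\times n$ Gram matrices $K_1,\dots,K_M$. The kernels may involve all variables. They may depend on the design and on the function class, but not on $Y$. For $t\in[0,\infty)^M$, put
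$$K_t=\sum_{m=1}^Mt_mK_m,\qquad S_t=K_t(I+K_t)^{-1}.$$
Let $\mathcal S$ be the closure of $\{S_t\}$. With standard Gaussian noise, a fixed $S\in\mathcal S$ has risk
$$R(S,f):=\mathrm E|SY-f|^2=|f-Sf|^2+\|S\|_F^2 .$$

An estimator $\hat f=\hat SY$, with $\hat S$ a measurable function of $Y$, is called

- a *selection rule* if $\hat S\in\mathcal S$;
- an *averaging rule* if $\hat S$ lies in the convex hull of $\mathcal S$.

Selection rules include kernel ridge regression with weights chosen by cross-validation or marginal likelihood. They include $L_1$ and elastic-net MKL, whose optimality conditions have the form $\hat f_m=t_mK_m(Y-\hat f)$. Because we take the closure, they also include least squares on a set of kernels chosen by BIC.

### 2.3. Bayesian Multiple Kernel Learning

Fix a temperature $\beta>0$ and a prior $\pi$ on $t$. Given $t$, let the components be independent centered Gaussian processes with covariances $\frac\beta2t_mK_m$. Update this prior by the factor $\exp(-|Y-\sum_mf_m|^2/\beta)$. Gaussian integration gives the posterior mean
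$$\hat f=\int S_tY\,w(\mathrm dt\mid Y),\qquad w(\mathrm dt\mid Y)\propto\det(I+K_t)^{-1/2}\exp\Big(\frac{Y^\top S_tY}{\beta}\Big)\pi(\mathrm dt).\tag{1}$$
We call any such estimator a *Bayesian-MKL estimator*. It is an averaging rule. The ordinary posterior has $\beta=2$. The estimator of Suzuki (2012) uses a particular $\pi$ and any $\beta\ge4$.

## 3. Noise Assumption and Uniform Bounds

The following assumption is in force throughout.

**Assumption 1** *The noise satisfies $\xi\sim\mathcal N(0,I_n)$, and the true function satisfies $|f|\le n$, that is, $\|f\|_n\le\sqrt n$.*

The weights $t$ are unbounded, and the kernels may be arbitrarily ill-conditioned. We therefore parametrize smoothers by the degrees of freedom of their components,
$$r_m(t)=t_m\operatorname{tr}\{K_m(I+K_t)^{-1}\}\in[0,n].$$

**Lemma 1** *For all $t,t'$, we have $\|S_t-S_{t'}\|_1\le\sum_m|r_m(t)-r_m(t')|$. Hence $\mathcal S$ has a $\delta$-net in trace norm with at most $(1+Mn/\delta)^M$ elements.*

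Define
$$H:=M\log(eMn).$$

**Lemma 2** *Fix $0<\eta\le1/4$, a matrix $0\preceq A\preceq I$ and a unit vector $v$. With suprema over $S\in\mathcal S$,*

*(a)* $\mathrm E\sup\{\tfrac12R(S,f)-|SY-f|^2\}\le CH$,

*(b)* $\mathrm E\sup\{\langle\xi,SY-f\rangle-\operatorname{tr}S-2\eta R(S,f)\}\le CH/\eta$,

*(c)* $\mathrm E\sup\{\tfrac12\operatorname{tr}(AS)-\langle A\xi,SY-f\rangle\}\le CH+\tfrac12|f|^2$,

*(d)* $\mathrm E\sup\langle Sv,\xi\rangle\le C\sqrt H$.

The expressions in (c) and (d) are affine in $S$, so those bounds extend to the convex hull of $\mathcal S$. Both lemmas are proved in Appendix A.

## 4. Main Results

### 4.1. General Results

Our first theorem shows that all functions which a selection rule estimates well lie near one subspace.

**Theorem 3 (Selection and bounded temperature)** *For every dictionary of $M$ kernels and every $\rho\ge1$, there is a subspace $V$ with $\dim V\le6M\rho$ and the following property. For every $f$ satisfying Assumption 1, every Bayesian-MKL estimator with temperature $\beta$ obeys*
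$$\mathrm E|\hat f-f|^2\ \ge\ \tfrac1{36}\min\{\rho,\operatorname{dist}^2(f,V)\}-C(1+\beta)^2H.\tag{2}$$
*Every selection rule obeys (2) with $\beta=0$.*

The proof is in Appendix B. To interpret the bound, let $F$ be any class in the ball $|f|\le n$, and take $\rho=37\{\sup_F\mathrm E|\hat f-f|^2+C(1+\beta)^2H\}$. Then (2) forces $\operatorname{dist}^2(f,V)\le\rho$ on $F$, and so
$$\sup_{f\in F}\operatorname{dist}^2(f,V)+\frac{\dim V}M\ \le\ 7\rho .$$
The left side is the worst-case risk of projecting onto $V$ when every observation is replicated $M$ times. Thus a lower bound for linear estimators at noise variance $1/M$ gives a lower bound for these MKL methods at noise variance one.

For general averaging, the subspace is larger by a factor of order $M$.

**Theorem 4 (Arbitrary averaging)** *There is an absolute constant $C_1$ such that, for every dictionary of $M$ kernels and every $\rho\ge C_1H$, some subspace $V$ with $\dim V\le33M^2\rho$ has the following property. For every $f$ satisfying Assumption 1 and $|f|^2\le\rho$, every averaging rule obeys*
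$$2\big(\mathrm E|\hat f-f|^2\big)^{1/2}\ \ge\ \operatorname{dist}(f,V)-\tfrac14\sqrt\rho .\tag{3}$$

The proof is in Appendix C. Our main construction shows that the exponent $2$ cannot be lowered. For a sufficiently large absolute constant $C_0$, let
$$\Gamma(N):=\exp\{C_0\log^{3/4}(2N)\}=N^{o(1)} .$$

**Theorem 5 (Bayesian-MKL with few kernels)** *Let $s,N,D\ge1$ be integers. Let $E_1,\dots,E_N$ be subspaces of dimension at most $D$, all contained in a subspace $\mathcal V\subset\mathbb R^n$ with*
$$n-\dim\mathcal V\ge sND\,\Gamma(N).$$
*Then there are a dictionary of at most $s\sqrt N\,\Gamma(N)$ kernels, a finitely supported prior $\pi$ and a temperature $4\le\beta\le D^{1/2}N^{1/4}\Gamma(N)$ such that the estimator (1) satisfies, for every $f\in\mathcal V$ with $|f|\le n$,*
$$\mathrm E|\hat f-f|^2\le2\min_{j_1,\dots,j_s}\operatorname{dist}^2(f,E_{j_1}+\dots+E_{j_s})+s\,\Gamma(N)\big(D+D^{1/2}N^{1/4}\big).\tag{4}$$

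The proof is in Appendix D. We describe the idea for $s=1$, ignoring factors $N^{o(1)}$. There are $M\approx\sqrt N$ kernels. Each $E_j$ lies in the joint range of a small set of them, and there are about $M$ disjoint such sets. The joint range also contains a nuisance subspace of dimension about $DM$, so using any one set costs a variance of about $DM$. The nuisance subspaces of different sets have little overlap on average. Averaging over the sets therefore reduces this variance to about $D$ and leaves $E_j$ intact. The high temperature prevents the posterior from concentrating on the set that happens to fit the noise best.

### 4.2. Convergence Rates on Sparse Additive Classes

Suppose there are $d$ variables. For $j\le d$ and $l\le L$, let $\phi_{jl}$ be a function of the $j$-th variable, and assume that these $dL$ functions are orthonormal for $\|\cdot\|_n$. Consider the class
$$\mathcal F=\Big\{\sum_{j\in J}\sum_{l\le L}\theta_{jl}\phi_{jl}\ :\ |J|\le s,\quad\sum_{l\le L}l^{2\alpha}\theta_{jl}^2\le1\ \text{ for each }j\in J\Big\}.$$
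For an example, take an odd prime $p$, $n=p^2$ and $d\le p$. At the design point $(i_1,i_2)\in\mathbb F_p^2$, give the $j$-th variable the value $(i_1+ji_2\bmod p)/p$. The first $L\le p-1$ nonconstant trigonometric basis functions then satisfy the assumption.

Let $\mathrm{Sel}_M$ be the infimum of $\sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|_n^2$ over all dictionaries of $M$ kernels and all selection rules. Define $\mathrm{Avg}_M$ in the same way for averaging rules, and $\mathrm{Bay}_M(\beta)$ for Bayesian-MKL estimators with temperature $\beta$. Put
$$\psi_n(N)=\Big(\frac{1\vee(d/N)}n\Big)^{\frac{2\alpha}{2\alpha+1}} .$$

**Theorem 6 (Optimal rates with $M$ kernels)** *Fix $\alpha,\varepsilon,\beta_0>0$ and an integer $s\ge1$. Suppose that*
$$L\ge n^{\frac1{2\alpha+1}},\qquad dL\le n^{1-\varepsilon},\qquad1\le M\le n^{\frac1{2\alpha+1}}/\log^2n .$$
*There are $c',C',n_0>0$, depending only on $\alpha,\varepsilon,\beta_0,s$, such that for $n\ge n_0$,*
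$$c'\psi_n(M)\ \le\ \mathrm{Sel}_M,\ \ \mathrm{Bay}_M(\beta_0)\ \le\ C'\psi_n(M),\tag{5}$$
*where both bounds apply to both quantities, and*
$$c'\psi_n(M^2)\ \le\ \mathrm{Avg}_M\ \le\ \inf_{\beta\ge4}\mathrm{Bay}_M(\beta)\ \le\ C'\,\Gamma(M^2)^3\,\psi_n(M^2).\tag{6}$$

The proof is in Appendix E. The theorem has three consequences.

- Averaging can improve the exponent of the rate, even when selection uses its best dictionary. The example in the introduction is $\alpha=1$, $d=n^{1/2}$, $L=\lceil n^{1/3}\rceil$ and $M=\lceil n^{1/4}\rceil$.
- Suppose $d\le n^{1/(2\alpha+1)}/\log^2n$. Up to factors $n^{o(1)}$, reaching the minimax rate $n^{-2\alpha/(2\alpha+1)}$ takes $d$ kernels for selection and $\sqrt d$ kernels for averaging.
- For Bayesian-MKL, the improvement requires a growing temperature. At any fixed temperature, including that of the ordinary posterior, the best rate is that of selection.

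## 5. Conclusion and Discussion

We compared selection and averaging in MKL under a common limit on the number of kernels. In the range of Theorem 6, averaging with $M$ kernels has the same optimal rate as selection with $M^2$ kernels would have according to (5), up to a subpolynomial factor. A tempered Bayesian-MKL attains that rate, and no averaging rule improves on it. This gives a polynomial separation of the kind asked about by Suzuki (2012).

The separation concerns what these methods can achieve with a suitable dictionary. Our kernels are specially constructed and very ill-conditioned, and our prior uses the noise variance. We do not claim the same gain for standard dictionaries. It remains open whether the factor $M^{o(1)}$ can be removed, what the sharp dependence on a growing sparsity is, and what happens for larger $M$ or for the population $L_2$-norm.

## Appendix A. Proofs of Lemmas 1 and 2

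**Proof of Lemma 1.** Let $t''$ be the coordinatewise maximum of $t$ and $t'$. Matrix inversion reverses the positive definite order, so $S_{t''}\succeq S_t$ and $S_{t''}\succeq S_{t'}$. For the same reason, $r_m(t'')\le r_m(t)$ if $t''_m=t_m$, and $r_m(t'')\le r_m(t')$ otherwise. Since $\operatorname{tr}S_t=\sum_mr_m(t)$,
$$\|S_t-S_{t'}\|_1\le2\operatorname{tr}S_{t''}-\operatorname{tr}S_t-\operatorname{tr}S_{t'}\le\sum_m|r_m(t)-r_m(t')| .$$
To obtain the net, partition $[0,n]^M$ into cubes of side at most $\delta/M$, and choose one $t$ for each cube that $r(t)$ visits. ∎

**Proof of Lemma 2.** Take the net of Lemma 1 with $\delta=n^{-2}$. Its cardinality has logarithm at most $CH$. Each expression in the lemma is Lipschitz in $S$ for the trace norm, with constant $C(1+|f|+|\xi|)^2$. This constant has expectation at most $Cn^2$, so passing to the net changes each expectation by at most $C$.

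On the net, apply Lemma 8 of Appendix F with the following choices. Here $\nu=\|B\|_F^2+|b|^2$.

| Part | $B$ | $b$ | Upper bound on $\nu$ | $\eta$ |
|---|---|---|---|---|| (a) | $-S^2$ | $2S(I-S)f$ | $4R(S,f)$ | $1/16$ |
| (b) | $S$ | $(S-I)f$ | $R(S,f)$ | $\eta$ |
| (c) | $-AS$ | $A(I-S)f$ | $\operatorname{tr}(AS)+\lvert f\rvert^2$ | $1/4$ |
| (d) | $0$ | $Sv$ | $1$ | $\sqrt H$ |

In (c) we used $\|AS\|_F^2=\operatorname{tr}(A^2S^2)\le\operatorname{tr}(AS)$. ∎

## Appendix B. Proof of Theorem 3

**The subspace.** Let $k=\lceil4\rho\rceil$. Obtain $T_m$ from $K_m$ by replacing its $k$ largest eigenvalues with zero. Put
$$B=\sum_{m:\,T_m\ne0}\frac{T_m^2}{\|T_m\|_F^2},\qquad\text{so that}\quad\operatorname{tr}B\le M .$$
Let $V$ be spanned by the eigenvectors removed from the $K_m$, together with the eigenvectors of $B$ whose eigenvalues exceed $1/\rho$. Then $\dim V\le Mk+M\rho\le6M\rho$.

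**Fixed weights.** Suppose $R(S_t,f)\le\rho$. Let $P$ project onto the eigenvectors of $K_t$ with eigenvalue at most one. Every other eigenvector contributes at least $1/4$ to $\|S_t\|_F^2$, so the range of $P$ has codimension at most $k$. Also $\|PK_tP\|_F^2\le4\|S_t\|_F^2\le4\rho$.

Cauchy interlacing gives $\|T_m\|_F\le\|PK_mP\|_F$. Positive semidefinite matrices have nonnegative Frobenius inner products, and therefore
$$\sum_mt_m^2\|T_m\|_F^2\le\Big\|\sum_mt_mPK_mP\Big\|_F^2\le4\rho .$$
For a unit vector $v\perp V$, the Cauchy–Schwarz inequality now yields
$$|K_tv|\le\sum_mt_m|T_mv|\le(4\rho)^{1/2}(v^\top Bv)^{1/2}\le2 .$$
Put $u=(I-S_t)f$. Then $f=u+K_tu$, so $\langle v,f\rangle\le3|u|$. Hence $\operatorname{dist}^2(f,V)\le9R(S_t,f)$. By continuity,
$$R(S,f)\ge\tfrac19\min\{\rho,\operatorname{dist}^2(f,V)\}\qquad(S\in\mathcal S).\tag{7}$$

**Selection.** Lemma 2(a) gives $\mathrm E|\hat SY-f|^2\ge\frac12\mathrm ER(\hat S,f)-CH$. Combine this with (7).

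**Bayesian-MKL.** Define
$$\bar R=\mathrm E\!\int R(S_t,f)\,w(\mathrm dt\mid Y),\qquad W=\mathrm E\!\int|S_tY-\hat f|^2\,w(\mathrm dt\mid Y).$$
We use the divergence calculation for exponential weights of Leung and Barron (2006). Since $0\preceq S_t\preceq I$, we may differentiate (1) under the integral, and the derivatives grow at most quadratically in $Y$. The result is
$$\operatorname{div}\hat f=\int\Big(\operatorname{tr}S_t+\frac2\beta|S_tY-\hat f|^2\Big)w(\mathrm dt\mid Y).$$
Gaussian integration by parts gives $\mathrm E\langle\xi,\hat f-f\rangle=\mathrm E\operatorname{div}\hat f$. By Lemma 2(b) with $\eta=1/\{4(1+\beta)\}$,
$$W=\frac\beta2\,\mathrm E\!\int\{\langle\xi,S_tY-f\rangle-\operatorname{tr}S_t\}\,w(\mathrm dt\mid Y)\le\frac{\bar R}4+C(1+\beta)^2H .$$
On the other hand, Lemma 2(a) gives
$$\mathrm E|\hat f-f|^2+W=\mathrm E\!\int|S_tY-f|^2\,w(\mathrm dt\mid Y)\ge\frac{\bar R}2-CH .$$
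Subtracting and using (7) proves (2). ∎

## Appendix C. Proof of Theorem 4

Let $k=\lceil32M\rho\rceil$ and $\tau=k/M\ge32\rho$. If $k>n$, take $V=\mathbb R^n$. Otherwise, let $P_m$ project onto $k$ leading eigenvectors of $K_m$, and let $\mu_m$ be the $k$-th largest eigenvalue of $K_m$. Let $V$ be the sum of the ranges of the $P_m$. Then $\dim V\le Mk\le33M^2\rho$.

Let $\bar P=\sum_mp_mP_m$ be the point of smallest Frobenius norm in the convex hull of the $P_m$. Its optimality gives, for every $m$,
$$\operatorname{tr}(\bar PP_m)\ge\|\bar P\|_F^2\ge k\sum_ip_i^2\ge\tau .$$
Thus $A=\tau\bar P/\|\bar P\|_F^2$ satisfies
$$0\preceq A\preceq I,\qquad\|A\|_F^2\le\tau,\qquad\operatorname{tr}(AP_m)\ge\tau\quad\text{for all }m .$$

For given $t$, put $\gamma=\sum_mt_m\mu_m$ and $B=\sum_mt_m\mu_mP_m$. We have $K_t\succeq B$ and $\|B\|\le\gamma$. Hence $S_t\succeq B(I+B)^{-1}\succeq B/(1+\gamma)$, and
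$$\operatorname{tr}(AS_t)\ge\frac{\tau\gamma}{1+\gamma}.$$
For a unit vector $v\perp V$, we also have $|S_tv|\le\min(1,|K_tv|)\le\min(1,\gamma)\le2\gamma/(1+\gamma)$. Consequently
$$|Sv|\le\frac2\tau\operatorname{tr}(AS)\tag{8}$$
for $S=S_t$. By continuity and convexity, (8) holds on the convex hull of $\mathcal S$.

We may assume $f\notin V$. Choose a unit vector $v\perp V$ with $\langle v,f\rangle=\operatorname{dist}(f,V)$, and write $\mathsf e=(\mathrm E|\hat f-f|^2)^{1/2}$. Take expectations in
$$\langle v,f\rangle=\langle v,f-\hat f\rangle+\langle\hat Sv,f\rangle+\langle\hat Sv,\xi\rangle .$$
By (8) and Lemma 2(d),
$$\operatorname{dist}(f,V)\le\mathsf e+\frac{2\sqrt\rho}\tau\,\mathrm E\operatorname{tr}(A\hat S)+C\sqrt H .$$
For large $C_1$, Lemma 2(c) and the Cauchy–Schwarz inequality give
$$\mathrm E\operatorname{tr}(A\hat S)\le2\sqrt\tau\,\mathsf e+2CH+\rho\le2\sqrt\tau\,\mathsf e+2\rho,$$
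and also $C\sqrt H\le\sqrt\rho/8$. Since $\tau\ge32\rho$, we obtain $\operatorname{dist}(f,V)\le2\mathsf e+\sqrt\rho/4$. ∎

## Appendix D. Proof of Theorem 5

### D.1. The Code

For a subspace $\Lambda$ of $G=\mathbb F_p^{\,m}$, let $\Lambda^\perp$ be its annihilator under the standard bilinear form. It has $|\Lambda|$ cosets.

**Lemma 7** *Let $N\ge1$ and $\Gamma_0=\exp\{C\log^{3/4}(2N)\}$. There are a space $G=\mathbb F_p^{\,m}$ and positive integers $q,r$ with*
$$|G|\le\sqrt N\,\Gamma_0,\qquad q\le\Gamma_0,\qquad rq\le|G|,$$
*and sets $\mathcal B_1,\dots,\mathcal B_r\subset G$, with the following property. Each $j\le N$ can be assigned an index $\kappa(j)\le r$, a point $u_j\in G$ and a subspace $\Lambda_j$ with $|\Lambda_j|\le q$, so that:*

*(a) the coset $u_i+\Lambda_j^\perp$ is disjoint from $\mathcal B_{\kappa(i)}$ if and only if $i=j$;*

*(b) for every $j$, we have $\sum_\kappa\sum_c|c\cap\mathcal B_\kappa|^{-1}\le2q$, where $c$ runs over the cosets of $\Lambda_j^\perp$ that meet $\mathcal B_\kappa$.*

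**Proof.** Let $a=\lceil(\frac12\log_2N)^{1/3}\rceil+a_0$, where $a_0$ is a large absolute integer. Put $m=a^2$, choose a prime $p\in(m2^a,m2^{a+1}]$, and let $q=p^a$. Some Euclidean sphere centered at the origin contains a set $\mathcal A\subset\{0,\dots,2^a-1\}^m$ of size
$$k:=|\mathcal A|\ge2^{a(m-2)}/m .$$
We have
$$\log_2k\ge a^3-O(a),\qquad\log_2q=O(a^2),\qquad\log_2|G|=a^3+O(a^2\log a),$$
and $a_0a^2\le a^3-\frac12\log_2N\le3(a_0+1)a^2$. For large $a_0$, these estimates give the stated bounds on $|G|$ and $q$, as well as
$$k\ge16q^2,\qquad k^2/(256q^3)\ge N.\tag{9}$$

*Isolating a point.* Write $u\in\mathcal A$ in binary as $u=\sum_{l<a}2^lb_l$, with $b_l\in\{0,1\}^m$. Let $\Lambda(u)\subset G$ be the span of the $b_l$, so that $|\Lambda(u)|\le q$.

Suppose $u'\in\mathcal A$ and $u'-u\in\Lambda(u)^\perp$. Each integer $\langle u'-u,b_l\rangle$ is divisible by $p$ and has absolute value less than $p$, so it vanishes. Hence $\langle u'-u,u\rangle=0$ over the reals. Since $|u'|=|u|$, this forces $u'=u$. Therefore
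$$(u+\Lambda(u)^\perp)\cap\mathcal A=\{u\}.\tag{10}$$

*Masking the other points.* Mark each point of $\mathcal A$ independently with probability $1/(2q)$. Call a marked point $u$ *clean* if every coset of $\Lambda(u)^\perp$ that meets $\mathcal A\setminus\{u\}$ contains an unmarked point of $\mathcal A$. There are at most $q$ such cosets, so a marked point is clean with conditional probability at least $1/2$.

Some marking therefore has a set $\mathcal U$ of $\lceil k/(4q)\rceil$ clean points. Put $\mathcal B=\mathcal A\setminus\mathcal U$ and $b=|\mathcal B|\ge k/2$. By (10) and cleanness, for $u,u'\in\mathcal U$,
$$(u'+\Lambda(u)^\perp)\cap\mathcal B=\emptyset\iff u'=u.\tag{11}$$

*Taking many copies.* Let $r=\lfloor k/(16q^2)\rfloor\ge k/(32q^2)$, so that $rq\le k\le|G|$. Let $\sigma_1,\dots,\sigma_r$ be independent uniform invertible linear maps of $G$, and put $\mathcal B_\kappa=\sigma_\kappa\mathcal B$. For each pair $j=(\kappa,u)$ with $u\in\mathcal U$, define
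$$\kappa(j)=\kappa,\qquad u_j=\sigma_\kappa u,\qquad\Lambda_j^\perp=\sigma_\kappa\big(\Lambda(u)^\perp\big).$$

Fix $j$ and $\kappa'\ne\kappa(j)$, and write $q'=|\Lambda_j|$. The map $\sigma_{\kappa'}$ is independent of $\Lambda_j$ and sends any nonzero vector to a uniform nonzero vector. It thus sends two distinct points into the same coset of $\Lambda_j^\perp$ with probability at most $1/q'$. Summing over all $q'$ cosets,
$$\mathrm E\sum_c\big(|c\cap\mathcal B_{\kappa'}|-b/q'\big)^2\le b .$$
By Markov's inequality, the probability that some coset contains fewer than $b/(2q')$ points of $\mathcal B_{\kappa'}$ is at most $4q^2/b\le8q^2/k$.

Call $j$ *good* if this happens for no $\kappa'\ne\kappa(j)$. Each $j$ is good with probability at least $1/2$. By (9), some choice of the maps gives at least $r|\mathcal U|/2\ge N$ good pairs. Keep $N$ of them.

Property (a) follows from (11) if $\kappa(i)=\kappa(j)$, and from the goodness of $j$ otherwise. In (b), the index $\kappa(j)$ contributes at most $q$. The other indices contribute at most $r\cdot q\cdot2q/b\le1/4$ in total. ∎

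### D.2. The Kernels

Let $\chi_u(g)=\exp(2\pi\mathrm i\langle u,g\rangle/p)$. Regard
$$\mathcal Z=\bigoplus_{\kappa\le r}\ \bigoplus_{u\in\mathcal B_\kappa}\mathbb C^D$$
as a real Euclidean space. Its dimension is at most $2D|G|^2\le ND\,\Gamma(N)$. By assumption, $\mathcal V^\perp$ contains $s$ mutually orthogonal copies of $\mathcal Z$. We first work with one copy.

Choose real-linear surjections $\iota_i:\mathbb C^D\to E_i$. For $\epsilon>0$ and $g\in G$, define the real-linear map $\Psi_g:(\mathbb C^D)^r\to\mathcal V\oplus\mathcal Z$ by
$$\Psi_g(z)=\epsilon\sum_{i=1}^N\iota_i\big(\chi_{u_i}(g)z_{\kappa(i)}\big)\ \oplus\ \big(\chi_u(g)z_\kappa\big)_{\kappa\le r,\ u\in\mathcal B_\kappa}.$$
Put $K_g=\Psi_g\Psi_g^\top$.

Fix $j$ and $g$. The range of $\sum_{h\in\Lambda_j}K_{g+h}$ consists of all sums $\sum_h\Psi_{g+h}(z^h)$. Write $[u]=u+\Lambda_j^\perp$. These cosets index the characters of $\Lambda_j$. By Fourier inversion, the vectors
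$$\zeta_{\kappa,[u]}=\sum_{h\in\Lambda_j}\chi_u(h)z^h_\kappa\in\mathbb C^D$$
can be chosen freely. The range therefore consists of all vectors
$$\epsilon\sum_i\iota_i\big(\chi_{u_i}(g)\zeta_{\kappa(i),[u_i]}\big)\ \oplus\ \big(\chi_u(g)\zeta_{\kappa,[u]}\big)_{\kappa,\ u\in\mathcal B_\kappa}.\tag{12}$$

Let $\mathcal Z_{j,g}\subset\mathcal Z$ be the space of second components in (12). A second component determines every $\zeta_{\kappa,c}$ with $c\cap\mathcal B_\kappa\ne\emptyset$. By Lemma 7(a), the remaining variables affect exactly the term $i=j$ of the first component. So the range equals
$$E_j+\{v+\epsilon Tv:\ v\in\mathcal Z_{j,g}\},\tag{13}$$
where $T:\mathcal Z_{j,g}\to\mathcal V$ is linear and does not depend on $\epsilon$.

Let $Q_{j,g}$ be the orthogonal projection onto $\mathcal Z_{j,g}$. For $u,u'\in c\cap\mathcal B_\kappa$, its $(u,u')$ block is $\chi_u(g)\overline{\chi_{u'}(g)}\,I_D/|c\cap\mathcal B_\kappa|$. All other blocks vanish. Averaging over $g$ removes the blocks with $u\ne u'$. Hence, with real ranks and traces, Lemma 7 gives
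$$\operatorname{rank}Q_{j,g}\le2Drq\le2D|G|,\qquad\frac1{|G|^2}\sum_{g,g'}\operatorname{tr}(Q_{j,g}Q_{j,g'})=\Big\|\frac1{|G|}\sum_gQ_{j,g}\Big\|_F^2\le4Dq.\tag{14}$$

Repeat this construction in each copy $l=1,\dots,s$ of $\mathcal Z$. This gives $s|G|\le s\sqrt N\,\Gamma(N)$ kernels. For $\omega=(\mathbf j,\mathbf g)\in\{1,\dots,N\}^s\times G^s$, put a common positive weight on the kernels indexed by $g_l+\Lambda_{j_l}$ in copy $l$, and weight zero on the others.

As this weight tends to infinity, the smoother tends to the projection onto the sum of the $s$ spaces (13). That sum is the image of $(\sum_lE_{j_l})\oplus\bigoplus_l\mathcal Z^{(l)}_{j_l,g_l}$ under an injective linear map that tends to the identity as $\epsilon\to0$. Thus the smoothers can be made arbitrarily close, for all $\omega$ at once, to
$$P_\omega=P_{\mathbf j}+\sum_{l=1}^sQ^{(l)}_{j_l,g_l},$$
where $P_{\mathbf j}$ projects onto $E_{j_1}+\dots+E_{j_s}$.

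### D.3. The Posterior Mean

Set
$$\ell=\log(3N|G|^2),\qquad\beta=16\,\ell\sqrt{2D|G|}.$$
This temperature lies in the stated range. Define
$$\Delta^{(l)}_{j,g}=|Q^{(l)}_{j,g}\xi|^2-\operatorname{rank}Q^{(l)}_{j,g},\qquad\Delta_l=\max_{j,g}|\Delta^{(l)}_{j,g}| .$$
Since $f\in\mathcal V$, we have $Q^{(l)}_{j,g}Y=Q^{(l)}_{j,g}\xi$. By Lemma 10 with $c_\omega=\sum_l\operatorname{rank}Q^{(l)}_{j_l,g_l}$, it suffices, at an additive cost of one, to bound the risk of
$$\tilde f=\sum_\omega w_\omega P_\omega Y,\qquad w_\omega\propto\exp\Big\{\frac1\beta\Big(|P_{\mathbf j}Y|^2+\sum_l\Delta^{(l)}_{j_l,g_l}\Big)\Big\}.\tag{15}$$

Apply Lemma 8 with $\eta=4\ell/\beta=1/(4\sqrt{2D|G|})$ to both signs of each $\Delta^{(l)}_{j,g}$. By (14), $\mathrm E\exp(4\ell\Delta_l/\beta)\le2N|G|e^{1/8}\le e^\ell$. Jensen's inequality then yields
$$\mathrm E\Delta_l\le\beta/4,\qquad\mathrm E\exp(4\Delta_l/\beta)\le e.\tag{16}$$
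We split the error orthogonally into its parts in $\mathcal V$ and in the copies of $\mathcal Z$.

**The part in $\mathcal V$.** By (18) below, the marginal weights of $\mathbf j$ satisfy the hypothesis of Lemma 9 with $\Theta=2\sum_l\Delta_l+\beta s\ell$. The expected squared error in $\mathcal V$ is therefore at most
$$2\min_{\mathbf j}|f-P_{\mathbf j}f|^2+s\,(4D+32\ell+\beta+2\beta\ell).\tag{17}$$

**The part in copy $l$.** We drop the superscript $(l)$. Under the weights (15), the law of $g_l$ given $j_l=j$ is $p_j(g)\propto\exp(\Delta_{j,g}/\beta)$. In particular,
$$p_j(g)\le e^{2\Delta_l/\beta}/|G| .$$
By convexity, the squared error in this copy is at most
$$\max_j\Big|\sum_gp_j(g)Q_{j,g}\xi\Big|^2=\max_j\sum_{g,g'}p_j(g)p_j(g')\,\xi^\top Q_{j,g}Q_{j,g'}\xi .$$
Each product $B=Q_{j,g}Q_{j,g'}$ has $\|B\|\le1$ and $\|B\|_F^2=\operatorname{tr}B\ge0$. Let $U$ be the maximum of $\xi^\top B\xi-2\operatorname{tr}B$ over $j,g,g'$. Lemma 8 with $\eta=1/4$ gives $\mathrm EU\le4\ell$. By (14), the last display is at most $U+8Dq\,e^{4\Delta_l/\beta}$. By (16), its expectation is at most $4\ell+8eDq$.

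Add these $s$ contributions to (17). The total remainder is at most $Cs\ell(\beta+Dq)$. Since $\ell=O(\log2N)$, the bounds of Lemma 7 give (4) for sufficiently large $C_0$. ∎

## Appendix E. Proof of Theorem 6

Every $f\in\mathcal F$ has $|f|^2\le sn$, so Assumption 1 holds for large $n$. For an integer $N\ge1$, put
$$b=1\vee(d/N),\qquad\rho_N=n\psi_n(N),\qquad k=\big\lfloor(n/b)^{1/(2\alpha+1)}\big\rfloor .$$
Then $1\le k\le L$, and
$$\rho_N/2\le bk\le\rho_N,\qquad n(k+1)^{-2\alpha}\le\rho_N\le nk^{-2\alpha}.$$
Moreover $\rho_N\ge n^{1/(2\alpha+1)}$. Hence $H=o(\rho_N)$, uniformly under the assumptions of the theorem.

**Lower bounds.** Take $N=M$ for (5) and $N=M^2$ for (6).

Suppose first that $N\le d$, and let $\rho=\rho_N/132$. The $dk$ vectors $\sqrt{\rho/n}\,\phi_{jl}$, with $j\le d$ and $l\le k$, belong to $\mathcal F$. They are orthogonal and have squared norm $\rho$. The subspace $V$ of Theorem 3 or Theorem 4 satisfies
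$$\dim V\le33N\rho=N\rho_N/4\le dk/2 .$$
The squared norms of the projections of our vectors onto $V$ sum to at most $\rho\dim V$. So one of the vectors has $\operatorname{dist}^2(f,V)\ge\rho/2$. For large $n$, (2) or (3) gives a risk of at least a constant times $\rho$.

If $N>d$, then $b=1$ and $\mathcal F$ contains all vectors $n^{-1/2}\sum_{l\le k}\pm\phi_{1l}$. Under independent uniform signs, each of these $k$ coordinates has a Bayes risk bounded away from zero. Every estimator therefore has worst-case risk at least a constant times $k\ge\rho_N/2$.

**Upper bounds.** Partition the variables into $N'=\min(N,d)$ groups of size at most $2b$. Let $E_i$ be spanned by the $\phi_{jl}$ with $j$ in group $i$ and $l\le k$. Then $\dim E_i\le D:=\lceil2\rho_N\rceil$. Every $f\in\mathcal F$ is within squared distance $sn(k+1)^{-2\alpha}\le s\rho_N$ of a sum of $s$ such spaces.

For (5), take $N=M$ and use the projections onto the $E_i$ as kernels, padding with zero kernels if necessary. The projections $P_{\mathbf j}$ onto sums of $s$ spaces belong to $\mathcal S$. Select the one that maximizes $|P_{\mathbf j}Y|$. Lemma 9 with $\Theta=0$ bounds its risk by $C'\rho_M$. For Bayesian-MKL at temperature $\beta_0$, use Lemma 10 with $c_\omega=0$, and Lemma 9 with $\Theta=\beta_0s\log M$.

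For (6), write $\Gamma=\Gamma(M^2)$. If $M<s\Gamma$, then $\psi_n(M)\le M\psi_n(M^2)\le s\Gamma\psi_n(M^2)$, and (5) at temperature $4$ suffices. Otherwise take
$$N=\lfloor M^2/(s\Gamma)^2\rfloor\ge M^2/(2s^2\Gamma^2).$$
Apply Theorem 5 to the $N'$ spaces $E_i$, with $\mathcal V$ the span of all the $\phi_{jl}$. It uses at most $s\sqrt{N'}\,\Gamma\le M$ kernels.

To check the codimension condition, note that $N'b=d$ and $D\le3\rho_N\le6bk$. For large $n$,
$$\dim\mathcal V+sN'D\,\Gamma(N')\le\{1+6s\Gamma(n)\}\,dL\le n .$$
Finally, $\sqrt{N'}\le M\le D$. Thus (4) bounds the risk by a constant times $\Gamma\rho_N$. Since $\rho_N\le(M^2/N)\rho_{M^2}\le2s^2\Gamma^2\rho_{M^2}$, dividing by $n$ proves (6). ∎

## Appendix F. Auxiliary Lemmas

The first two lemmas are standard. We include their proofs to fix the constants.

**Lemma 8** *Let $X=\xi^\top B\xi-\operatorname{tr}B+b^\top\xi$ and $\nu=\|B\|_F^2+|b|^2$. If $\eta>0$ and $\eta\|B\|\le1/4$, then $\mathrm Ee^{\eta X}\le e^{2\eta^2\nu}$. Consequently, for $N$ such variables,*
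$$\mathrm E\max_i(X_i-2\eta\nu_i)\le(\log N)/\eta .$$

**Proof.** Symmetrizing $B$ leaves $X$ unchanged and increases neither norm. After diagonalization, it suffices to treat one coordinate, with eigenvalue $\mu$. Put $y=2\eta\mu$, so that $|y|\le1/2$. The logarithm of the moment generating function is
$$-\frac y2-\frac12\log(1-y)+\frac{\eta^2b^2}{2(1-y)}\le\frac{y^2}2+\eta^2b^2 .$$
The second assertion follows from Jensen's inequality, after bounding the maximum of the exponentials by their sum. ∎

**Lemma 9** *Let $P_1,\dots,P_N$ be orthogonal projections of rank at most $k$. Suppose a random probability vector $w$ satisfies $\sum_iw_i|P_iY|^2\ge\max_i|P_iY|^2-\Theta$. Then*
$$\mathrm E\Big|\sum_iw_iP_iY-f\Big|^2\le2\min_i|f-P_if|^2+4k+32\log N+2\,\mathrm E\Theta .$$

**Proof.** Put $b_i=f-P_if$ and $Z_i=|b_i|^2+2\langle b_i,\xi\rangle-|P_i\xi|^2$. The sum $Z_i+|P_iY|^2$ does not depend on $i$. Hence $\mathrm E\sum_iw_iZ_i\le\min_i|b_i|^2+\mathrm E\Theta$. Also,
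$$|P_iY-f|^2=2Z_i+\big(3|P_i\xi|^2-4\langle b_i,\xi\rangle-|b_i|^2\big).$$
By Lemma 8 with $\eta=1/32$, the expected maximum of the last bracket is at most $4k+32\log N$. Convexity of the squared norm completes the proof. ∎

For exponential weights $w_i\propto e^{z_i/\beta}$ on $N$ indices, the entropy of $w$ is at most $\log N$. This gives
$$\sum_iw_iz_i\ge\max_iz_i-\beta\log N.\tag{18}$$

**Lemma 10** *Let $P_\omega$ be finitely many orthogonal projections, let $c_\omega\in\mathbb R$, and let $\beta>0$. Suppose that, for every $\delta>0$, some dictionary of $M$ kernels has weights $t_\omega$ with $\|S_{t_\omega}-P_\omega\|\le\delta$ for all $\omega$. Then some Bayesian-MKL estimator with $M$ kernels, temperature $\beta$ and a finitely supported prior has, for all $|f|\le n$, a risk exceeding by at most one the risk of*
$$\sum_\omega w_\omega P_\omega Y,\qquad w_\omega\propto\exp\{(|P_\omega Y|^2-c_\omega)/\beta\}.$$

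**Proof.** Give $t_\omega$ prior mass proportional to $\det(I+K_{t_\omega})^{1/2}e^{-c_\omega/\beta}$, adding masses when weight vectors coincide. Then (1) is the average of the $S_{t_\omega}Y$ with weights proportional to $\exp\{(Y^\top S_{t_\omega}Y-c_\omega)/\beta\}$.

This estimator is continuous in $Y$ and in the matrices $S_{t_\omega}$, and its norm is at most $|Y|$. By dominated convergence, its risk is jointly continuous in $f$ and these matrices. The risk is thus uniformly continuous on the compact set where $|f|\le n$ and $0\preceq S_{t_\omega}\preceq I$. Taking $\delta$ small enough proves the claim. ∎
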